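# Sequential QuTE under arbitrary Gaussian correlation: false discovery bounds that do not grow with the network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Query-Test-Exchange (QuTE) and Benjamini-Hochberg (BH) procedures when they are run on anytime-valid $p$-values from correlated sensors. We assume that the null readings are jointly Gaussian with known variances and i.i.d. over time. Their correlation matrix is arbitrary and unknown, and the non-null streams are unrestricted. The $p$-values come from sequential probability ratio tests, or from mixtures of them that satisfy a moment condition at a common scale.

We prove that at level $\alpha$, the expected *largest* false discovery proportion over time is at most $\alpha\log(1/\alpha)+C\alpha$. The constant $C$ depends on neither the number of hypotheses nor their correlations. The graph, the delays and the lost queries may all depend on the data, provided that each local rejection set is declared in full. Independent streams can already reach $\alpha\log(1/\alpha)$, so correlation adds only $O(\alpha)$ to the worst case.

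The main step shows that the Simes test at level $q$ has size at most $q+Cq^{1+c}$ on these $p$-values. We also prove the bound $q+Cq^{7/6}$ for ordinary Gaussian $z$-tests, in every dimension and for every correlation matrix. This determines the leading coefficient of the worst-case false discovery rate of BH with Gaussian nulls and arbitrary alternatives, which Wei (2026) left open. Our constants are large, so the results identify worst-case behavior and do not give a practical calibration.

## 1 Introduction

Ramdas, Chen, Wainwright and Jordan [1] introduced QuTE as a way to control the false discovery rate (FDR) on a graph with no central server. Every agent collects the $p$-values it can reach, replaces the others by one, and runs the BH procedure [2]. The network declares the union of the local rejections. For fixed $p$-values that are independent or positively dependent, they proved that the FDR is at most the nominal level $\alpha$. Later work reduced the communication cost (e.g., [3]).

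The last section of [1] proposes running the same algorithm on streaming data. The $p$-values are then anytime-valid, the copies held by distant agents are stale, and the graph may change. No theorem is stated for this setting, and two difficulties arise in it.

The first is adaptivity. An operator stops when the discoveries look interesting, and mobile sensors move in response to what they measure. For independent streams, such adaptivity can raise the FDR, but not above $\alpha(1+\log(1/\alpha))$ [4, 5, 6].

The second is dependence. Sensors that share an environment have correlated noise, and the correlations can have either sign. The general guarantee for $N$ dependent streams is $\alpha\sum_{k\le N}1/k$ [6, 7, 8], which is vacuous for large enough networks. We ask whether this growth with $N$ really occurs when the noise is Gaussian.

We show that it does not, for the standard likelihood-ratio $p$-values described in Section 2.2 and a correlation matrix that is constant in time. Moreover, the worst case over all correlation matrices has the same leading term as the worst case under independence. To our knowledge, no bound that is free of $N$ and vanishes with $\alpha$ was known for these $p$-values under arbitrary correlation.

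The closest earlier result concerns a fixed sample size. Wei [9] recently proved that the Simes test at level $q$ has size at most $eq$ for arbitrarily correlated two-sided $z$-tests, and at most $2eq$ for one-sided tests. He obtained the leading constant one for two-sided tests under restrictions on the smallest eigenvalue, the dimension or the Gaussian width. He left the sharp coefficient open in general. Our method removes those restrictions.

Section 2 describes the model and earlier guarantees. Section 3 states the sequential results, and Section 4 treats fixed samples. Section 5 lists extensions and limitations. All proofs are in the appendices.

## 2 Background and problem setup

There are $N$ hypotheses, distributed in any way over the nodes of a graph. The set $\mathcal H^0$ of true nulls has size $n\ge1$, and $\pi_0=n/N$. At each time $t=1,2,\dots$, hypothesis $i$ receives a reading $X_{i,t}$.

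**Assumption 1.** The vectors $(X_{i,t})_{i\in\mathcal H^0}$, $t\ge1$, are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is any correlation matrix, possibly singular.

The agents do not know $\Sigma$. The non-null streams are arbitrary and may depend on the null streams.

### 2.1 False discovery rate and the Simes statistic

The false discovery proportion of a rejection set $\mathcal R$ is
$$\mathrm{FDP}(\mathcal R)=\frac{|\mathcal R\cap\mathcal H^0|}{\max(|\mathcal R|,1)},$$
and the FDR is its expectation. The BH procedure at level $\alpha$ rejects the $k$ smallest $p$-values, where $k$ is the largest integer such that at least $k$ of them are at most $\alpha k/N$.

If $P_{(1)}\le\dots\le P_{(n)}$ are the ordered *null* $p$-values, their Simes statistic [10] is
$$\mathsf S=\min_{k\le n}\ nP_{(k)}/k .$$
Under independence, $\Pr\{\mathsf S\le q\}\le q$.

### 2.2 Anytime-valid $p$-values

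Let $W_i(t)=\sum_{s\le t}X_{i,s}$. For a probability measure $\nu_i$ on $\mathbb R\setminus\{0\}$, chosen in advance, define
$$M_i(t)=\int e^{\theta W_i(t)-\theta^2t/2}\,\nu_i(d\theta),\qquad P_{i,t}=\min\Big\{1,\ \min_{s\le t}\frac1{M_i(s)}\Big\},\qquad P_i=\inf_tP_{i,t}.$$
A point mass gives the sequential probability ratio test (SPRT). A general $\nu_i$ gives the mixture SPRT [7, 11]. Under the null, $M_i$ is a nonnegative martingale, so Ville's inequality gives $\Pr\{P_i\le u\}\le u$.

**Assumption 2.** There are $\theta_0,\gamma>0$ and $\kappa<\infty$ such that, for every null $i$,
$$\int\max\big(|\theta|/\theta_0,\ \theta_0/|\theta|\big)^{\gamma}\,\nu_i(d\theta)\le\kappa .$$

A common SPRT, one-sided or two-sided, satisfies this with $\gamma=\kappa=1$. A common centered normal or half-normal mixture satisfies it with $\gamma=1/2$ and $\kappa=3$, whatever its variance. None of our constants depends on $\theta_0$.

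### 2.3 Earlier sequential guarantees

Johari, Pekelis and Walsh [7] applied BH to mixture SPRT $p$-values, using the harmonic correction of [8] for general dependence. Jamieson and Jain [4] analyzed adaptively chosen rejection sets through the limiting $p$-values $P_i$ of independent streams. Xu, Wang and Ramdas [6] sharpened that analysis using Su's link between the FDR and the null Simes statistic [5].

An alternative is to apply e-BH [12] to the current values $M_i(t)$. This is valid under arbitrary dependence at stopping times of a common filtration [6, 13]. The guarantee does not cover running maxima, which sequential QuTE uses. Tavyrikov, Goeman and de Heide [14] give an example in which running maxima exceed the nominal level, and they restore control by shrinking the evidence. Corrections for general e-processes in a common filtration, which depend on the number of hypotheses, are studied in [15].

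### 2.4 Communication protocol

At time $t$, each agent holds one number for every hypothesis $i$. It is either $1$ or a value $P_{i,s}$ with $s\le t$. The agent runs BH at level $\alpha\in(0,1)$ on these $N$ numbers. We write $\mathcal R_t$ for the union of all local rejection sets produced up to time $t$.

We place no restriction on which values reach which agents. The graph, the delays and the lost queries may be chosen by an adversary who sees all the data. We do require the Exchange step to be completed, so that each local rejection set enters $\mathcal R_t$ in full. A complete graph with no delay gives the centralized sequential BH procedure.

## 3 Guarantees for sequential QuTE

Our main result says that the Simes inequality for the limiting $p$-values $(P_i)_{i\in\mathcal H^0}$ holds up to a term of smaller order.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $C,c>0$, depending only on $\gamma$ and $\kappa$, such that for every $n$, every $\Sigma$ and every $q\in(0,1)$,*
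$$\Pr\{\mathsf S\le q\}\le q+Cq^{1+c}.$$

The proof occupies Appendices A and B. It yields the following guarantee for the network.

**Theorem 2.** *Under Assumptions 1 and 2, and for any communication pattern allowed in Section 2.4,*
$$\mathbb E\Big[\sup_t\mathrm{FDP}(\mathcal R_t)\Big]\le\pi_0\alpha\Big(\log\frac1{\pi_0\alpha}+C'\Big),$$
*where $C'$ depends only on $\gamma$ and $\kappa$. In particular, this bounds the FDR at every random time. If all hypotheses are null, the probability that any agent ever rejects is at most $\alpha+C\alpha^{1+c}$.*

The leading term cannot be lowered, even without correlation. The next statement is a sequential version of a construction of Su [5].

**Proposition 1.** *For every $\alpha\in(0,1)$, there is an instance with independent streams, a common SPRT, a complete graph and a bounded stopping time $\tau$, for which $\mathbb E[\mathrm{FDP}(\mathcal R_\tau)]\ge\alpha\log(1/\alpha)$.*

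Both are proved in Appendix C. Together they show that the worst-case FDR of sequential QuTE with a common SPRT is $\alpha\log(1/\alpha)+O(\alpha)$. This is so whether the Gaussian null streams are independent or arbitrarily correlated.

### 3.1 How the proof works

For a fixed sample, conditioning on a smaller $p$-value moves the Gaussian vector along a line. Wei's argument [9] uses convexity along that line. For a stream, the same conditioning adds a drift to stream $i$ for a *longer time*. The resulting shifts do not lie on a line, and his monotonicity argument is unavailable.

We return to the telescoping sum of Benjamini and Yekutieli [8], and bound the amount by which its monotonicity fails. Only streams that are negatively correlated with stream $i$ contribute to this failure. Those with correlation near $-2^{-m}$ matter only at evidence levels $\log(1/p)$ near $2^m$. At lower levels the drift has barely moved them, and at higher levels it has already suppressed them.

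Adding these errors over $m$ would give a bound that depends on $n$. We therefore give each dyadic block of levels its own random threshold, whose distribution function is quadratic. The errors then add in squares. The sum of squares is controlled by the very inequality we are proving, applied to disjoint groups of streams, and this closes the argument.

Several ingredients also appear in [9, Section 3]: stopping a smoothed count at its first crossing, separating correlations by sign, and averaging over the nominal level. The change of measure is classical [16].

## 4 Fixed-sample $p$-values

The simulations of [1] use ordinary Gaussian $p$-values, for which a parallel result holds. Let $\bar\Phi$ be the standard normal upper tail.

**Theorem 3.** *Let $(Z_i)_{i\in\mathcal H^0}\sim\mathcal N(0,\Sigma)$ for any correlation matrix $\Sigma$. Suppose that the null $p$-values are all one-sided, $P_i=\bar\Phi(Z_i)$, or all two-sided, $P_i=2\bar\Phi(|Z_i|)$. There is an absolute constant $C$ such that, for all $q\in(0,1)$,*
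$$\Pr\{\mathsf S\le q\}\le q+Cq^{7/6}.$$
*Consequently, with arbitrary non-null $p$-values, BH and QuTE (with the Exchange step completed) have FDR at most $\pi_0\alpha\big(\log\frac1{\pi_0\alpha}+C'\big)$, where $C'$ is absolute.*

Appendix D contains the proof, which takes Wei's bound $2eq$ as an input.

**Remark.** A single null gives $\Pr\{\mathsf S\le q\}=q$. Hence the worst size of the Simes test, over all dimensions and correlation matrices, is asymptotic to $q$. With the lower bound in Appendix C, the worst-case FDR of BH for Gaussian nulls and arbitrary alternatives is $\alpha\log(1/\alpha)+O(\alpha)$. The coefficient left open after Theorem 2.1 of [9] is therefore one. We do not settle the different problem in which the alternatives must also be jointly Gaussian with fixed means [9, 17].

## 5 Some extensions and limitations

**Composite nulls and quantization.** The upper bounds remain valid if the null $p$-values are increased. They therefore cover $p$-values that are rounded upward before transmission. They also cover nulls with nonpositive means when the tests are right-sided.

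**Running-maximum e-BH.** Applying e-BH to $\max_{s\le t}M_i(s)$ is the same as applying BH to $P_{i,t}$. Under Assumptions 1 and 2, Theorem 2 thus bounds the FDR-sup criterion of [14] uniformly in $N$, for the unadjusted running maxima.

**What is not covered.** Our sequential proof needs known variances, a correlation matrix that does not change in time, and a reading from every sensor at every step. We do not know whether Assumption 2 can be removed, or whether joint normality can be replaced by arbitrary i.i.d. vectors. The constants produced by the proofs are too large to improve on the harmonic correction at realistic network sizes.

## A Tools used in both proofs

The letter $C$ denotes a constant that may change from line to line. It is absolute unless stated otherwise.

Given scores $Y_1,\dots,Y_n\in[-\infty,\infty)$ and $J\subseteq[n]$, put
$$\|J\|=\sup_{y\in\mathbb R}\frac{e^y}{n}\,\#\{j\in J:Y_j\ge y\},\qquad \Gamma=\|[n]\|.$$
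If $Y_j=\log(1/P_j)$, then $\Gamma=1/\mathsf S$. Fix $\lambda\ge e$, and call the numbers $\log(\lambda n/k)$, $k=1,\dots,n$, the *levels*. Then $\Gamma\ge\lambda$ exactly when $e^y\#\{j:Y_j\ge y\}/n\ge\lambda$ at some level $y$. Sums over $y$ range over the levels.

**Smoothing.** For $\varepsilon\in(0,1/4]$, let $p=1+1/\varepsilon$ and
$$\chi(v)=\min(1,e^{pv})=\int_0^\infty pe^{-pu}\,\mathbf 1\{v\ge-u\}\,du .$$
Then $\chi(v)\ge\mathbf 1\{v\ge0\}$, and $0\le\chi'\le p\chi$ almost everywhere. Since $\int_0^\infty pe^{-(p-1)u}du=1+\varepsilon\le2$, the integral formula gives
$$\frac{e^y}{n}\sum_{j\in J}\chi(Y_j-x-y)\le2e^{-x}\|J\|\qquad\text{for all real }x,y. \tag{1}$$
Let $g$ be the function that equals $0$ below $(1-2\varepsilon)\lambda$, equals $1$ above $(1-\varepsilon)\lambda$, and is linear in between.

**Telescoping.** Write $y^-$ and $y^+$ for the levels just below and just above $y$. Suppose that $F_y$ are $[0,1]$-valued functions, with $F_{y^-}=0$ when $y$ is the lowest level. For any arguments $s_y$ and any levels $y_1\le y_2$, rearranging the sum gives
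$$\sum_{y_1\le y\le y_2}\big[F_y(s_y)-F_{y^-}(s_y)\big]\le1+\sum_{y_1\le y<y_2}\big[F_y(s_y)-F_y(s_{y^+})\big]. \tag{2}$$

## B Proof of Theorem 1

We first treat mixtures with compact support. Let $W$ be an $n$-dimensional Brownian motion with covariance $t\Sigma$. Let $\mathbb T$ be the set of positive integer multiples of a fixed positive number. Define $M_j(t)$ as in Section 2.2 for all $t\ge0$, and set
$$Y_j=\sup_{t\in\mathbb T}\log M_j(t).$$
By Brownian scaling, multiplying all values of $\theta$ by a constant only changes $\mathbb T$.

**Lemma 1.** *Let $K\ge1$. Suppose that each $\nu_j$ is a measure on $[1/K,K]$ of mass at most one, and let $\bar\nu$ be the average of these masses. Then, for every $\lambda>0$,*
$$\lambda\Pr\{\Gamma\ge\lambda\}\le\min\big\{CK^{17},\ \bar\nu+CK^{23}\lambda^{-1/6}\big\}.$$

### B.1 Proof of Lemma 1

Since $M_j(t)\to0$, the supremum defining $Y_j$ is attained almost surely. Let $B$ be the smallest number such that
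$$\Pr\{\|J\|\ge v\}\le\frac{B|J|}{nv}\qquad\text{for all }J\subseteq[n],\ v>0. \tag{3}$$
Ville's inequality and a union bound give $B\le n$, so $B$ is finite. In Steps 1–5, fix $\lambda\ge e$ and $\varepsilon\in(0,1/4]$.

**Step 1: localization in time.** Level $y$ belongs to *block* $b=b(y)$ if $2^b\le y<2^{b+1}$. Assign to block $b$ the time window
$$I_b=[t_b^-,t_b^+],\qquad t_b^-=\frac{2^b}{8K^2},\qquad t_b^+=32K^22^b .$$
Let $O_{j,b}$ be the event that $\log M_j(t)\ge2^b$ for some $t\notin I_b$. At such a time, $\theta W_j(t)-\theta^2t/2\ge2^b$ for some $\theta\in[1/K,K]$. Hence $W_j(t)\ge2^b/K$ and $W_j(t)\ge t/(2K)$.

The first inequality holds at some $t<t_b^-$ with probability at most $\exp(-4^b/(2K^2t_b^-))=e^{-4\cdot2^b}$. The second holds at some $t>t_b^+$ with probability at most $\exp(-t_b^+/(8K^2))=e^{-4\cdot2^b}$, by Ville's inequality with $\theta=1/(2K)$.

Every block that contains a level has $2^{b+1}>\log\lambda$. Summing over these blocks, we find that
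$$\Delta:=\sum_b\frac{e^{2^{b+1}}}{n}\sum_j\mathbf 1_{O_{j,b}}\quad\text{satisfies}\quad\mathbb E\Delta\le2\sum_be^{-2^{b+1}}\le\frac4\lambda .$$
Define
$$Y_{j,b}=\max_{t\in\mathbb T\cap I_b}\log M_j(t),\qquad A_y=\frac{e^y}{n}\sum_j\chi\big(Y_{j,b(y)}-y\big),$$
where an empty maximum is $-\infty$. If $\Gamma\ge\lambda$, then $A_y\ge\lambda-\Delta$ at some level.

**Step 2: a random first crossing.** Independently of $W$, draw i.i.d. thresholds $\Lambda_b$ with distribution function $g^2$. Let $\hat y$ be the lowest level with $A_y\ge\Lambda_{b(y)}$, or $\infty$ if there is none. Put $r_y(W)=\Pr\{\hat y=y\mid W\}$.

If $\Gamma\ge\lambda$ and $\Delta\le\varepsilon\lambda$, then $\hat y$ is finite. Whenever it is finite, $A_{\hat y}\ge(1-2\varepsilon)\lambda$. Therefore
$$\lambda\Pr\{\Gamma\ge\lambda\}\le\frac1{1-2\varepsilon}\sum_y\mathbb E[A_y\,r_y(W)]+\frac4{\varepsilon\lambda}. \tag{4}$$

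**Step 3: change of measure.** Fix $i$ and $u\ge0$. Let $\sigma_y$ be the first $t\in\mathbb T\cap I_{b(y)}$ with $\log M_i(t)\ge y-u$, or $t^+_{b(y)}$ if there is none. This stopping time takes finitely many values, all in $I_{b(y)}$. It is nondecreasing in $y$, because the target and both ends of the window are nondecreasing. Also,
$$e^y\,\mathbf 1\{Y_{i,b(y)}\ge y-u\}\le e^uM_i(\sigma_y). \tag{5}$$

For $\theta\in[1/K,K]$ and $s\in[0,\infty]$, define the shifted path
$$W^s_j(t)=W_j(t)+\theta\rho_{ij}\min(t,s).$$
For finite $s$, reweighting the law of $W$ by $e^{\theta W_i(s)-\theta^2s/2}$ gives the law of $W^s$. Set $s_y=\sigma_y(W^\infty)$. The paths $W^s$ and $W^\infty$ agree up to time $s$, so $\sigma_y(W^s)=s$ if and only if $s_y=s$. Summing over the possible values of $\sigma_y$ gives
$$\mathbb E\big[e^{\theta W_i(\sigma_y)-\theta^2\sigma_y/2}\,r_y(W)\big]=\mathbb E\big[r_y(W^{s_y})\big].$$
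Together with (5) and the integral formula for $\chi$, this yields
$$\sum_y\mathbb E[A_y\,r_y(W)]\le\frac1n\sum_i\int_0^\infty pe^{-(p-1)u}\int\mathbb E\Big[\sum_yr_y(W^{s_y})\Big]\nu_i(d\theta)\,du . \tag{6}$$
The next two steps bound the inner sum for fixed $i,u,\theta$ and $W$.

**Step 4: how fast a count can fall.** For $m\ge0$, let
$$J_m=\{j:\ 2^{-m-1}<-\rho_{ij}\le2^{-m}\},\qquad V_m=\|J_m\|/\lambda,$$
where $\|J_m\|$ is computed from the unshifted path $W$. For $k\in\mathbb Z$, put $x_k=2^k/(16K^4)$. The function $s\mapsto Y_{j,b}(W^s)$ has the following properties.

- It is constant for $s\ge t_b^+$.
- It is nondecreasing if $\rho_{ij}\ge0$.
- If $j\in J_m$, it is Lipschitz with constant $K^22^{-m}$.
- If $j\in J_m$ and $s\ge t_b^-$, it is at most $Y_j(W)-K^{-2}2^{-m-1}t_b^-=Y_j(W)-x_{b-m}$.

Terms that are identically $-\infty$ contribute nothing and can be ignored.

Let $y$ lie in block $b$, and let $s\in I_b$. By (1), the contribution of $J_m$ to $A_y(W^s)$ is at most $2e^{-x_{b-m}}\lambda V_m$. If $A_y(W^s)>\lambda$, then $g(A_y(W^s))$ is locally constant in $s$. Otherwise that contribution is also at most $\lambda$. Using $\chi'\le p\chi$ and $g'\le1/(\varepsilon\lambda)$, we get, for almost every $s\in I_b$,
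$$-\frac{d}{ds}\,g\big(A_y(W^s)\big)\le\delta_b:=\frac{pK^2}{\varepsilon}\sum_m2^{-m}\min\big\{1,\,2e^{-x_{b-m}}V_m\big\}. \tag{7}$$

Put $d_b=\delta_bt_b^+$ and $D^2=\sum_bd_b^2$. With $\psi(v)=\min(v,v^{1/4})$, we have $\min\{1,2e^{-x}v\}\le2e^{-x/4}\psi(v)$ for $x,v\ge0$. Hence
$$d_b\le\frac{CK^8}{\varepsilon^2}\sum_mx_{b-m}\,e^{-x_{b-m}/4}\,\psi(V_m).$$
The sequence $x_k$ is geometric with ratio two, so $\sum_kx_ke^{-x_k/4}\le C$ uniformly in $K$. Young's convolution inequality now gives
$$D^2\le CK^{16}\varepsilon^{-4}\sum_m\psi(V_m)^2.$$
By (3),
$$\mathbb E\,\psi(V_m)^2\le\frac{B|J_m|}{n\lambda}\Big(\int_0^12\,dv+\int_1^\infty\tfrac12v^{-3/2}dv\Big)=\frac{3B|J_m|}{n\lambda}.$$
The sets $J_m$ are disjoint, and so
$$\mathbb ED^2\le\frac{CK^{16}B}{\varepsilon^4\lambda}. \tag{8}$$

**Step 5: the errors add in squares.** Let $g_{b,y}(s)$ be the maximum of $g(A_{y'}(W^s))$ over the levels $y'\le y$ in block $b$. Let $f_b$ be the maximum of $g(A_{y'}(W^\infty))$ over all levels in block $b$. Here empty maxima are zero. Then
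$$F_y(s):=\sum_{y'\le y}r_{y'}(W^s)=1-\prod_{b\le b(y)}\big(1-g_{b,y}(s)^2\big).$$

The one-sided bound (7) passes to finite maxima, so $-g_{b,y}'\le\delta_b$ almost everywhere on $I_b$. Since $g_{b,y}$ is constant after $t_b^+$, it follows that $g_{b,y}\le f_b+d_b$ on $I_b$.

Let $L=\lceil8+4\log_2K\rceil\le13K$. If $b'\le b-L$, then $t^+_{b'}\le t_b^-$. So $g_{b',y}(s)=f_{b'}$ whenever $b\le b(y)$ and $s\in I_b$. Write
$$w_b=\prod_{b'\le b-L}(1-f_{b'}^2).$$
Differentiate the product defining $F_y$, and bound the factors not included in $w_b$ by one. For almost every $s\ge t^-_{b(y)}$, this gives
$$-F_y'(s)\le\sum_b2w_b(f_b+d_b)\,\delta_b\,\mathbf 1\{s\in I_b\}.$$
The right side does not depend on $y$. The intervals $[s_y,s_{y^+}]$ have disjoint interiors, and $s_y\ge t^-_{b(y)}$. Thus (2) gives
$$\sum_yr_y(W^{s_y})\le1+2\sum_bw_b(f_b+d_b)\,d_b .$$

For numbers $a_k\in[0,1]$, we have $\sum_ka_k\prod_{l<k}(1-a_l)\le1$. Applying this within each residue class of $b$ modulo $L$ shows that $\sum_bw_bf_b^2\le L$. Since $w_b\le1$, the Cauchy–Schwarz inequality gives
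$$\sum_yr_y(W^{s_y})\le1+2\sqrt L\,D+2D^2 . \tag{9}$$

**Step 6: closing the inequality.** Combining (4), (6), (8) and (9), we obtain
$$\lambda\Pr\{\Gamma\ge\lambda\}\le\bar\nu\,\frac{1+\varepsilon}{1-2\varepsilon}\,\big(1+2\sqrt\eta+2\eta\big)+\frac4{\varepsilon\lambda},\qquad\eta=\frac{CK^{17}B}{\varepsilon^4\lambda}. \tag{10}$$
For $\varepsilon=1/4$, the right side is at most $11+C_1K^{17}B/\lambda$, with $C_1$ absolute.

The same bound applies to any nonempty subcollection $J$ in place of $[n]$. Its statistic is $n\|J\|/|J|$, and its own constant in (3) is at most $B$. Let $\lambda_0=\max(22,2C_1K^{17})$. Use this bound for $\lambda\ge\lambda_0$, and bound the probability by one for $\lambda<\lambda_0$. Taking the supremum over $J$ and $\lambda$ gives
$$B\le\max(\lambda_0,\ 11+B/2).$$
Since $B$ is finite, $B\le\lambda_0\le CK^{17}$. This is the first bound of the lemma.

For the second, let $\varepsilon=K^6\lambda^{-1/6}$. If $\varepsilon\le1/4$, then $\lambda\ge e$ and $\eta\le C\varepsilon^2$, so the right side of (10) is at most $\bar\nu+C\varepsilon$. If $\varepsilon>1/4$, the first bound is at most $4CK^{17}\varepsilon$. In both cases the second bound follows. ∎

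### B.2 General mixtures

Rescale so that $\theta_0=1$. In this subsection, constants may depend on $\gamma$ and $\kappa$.

**Signs.** Split $M_i=M_{i,+}+M_{i,-}$ according to the sign of $\theta$, and regard $M_{i,-}$ as a mixture over positive $\theta$ for the stream $-W_i$. This produces $2n$ jointly Gaussian streams, whose mixing measures have average mass $1/2$. Let $\Gamma'$ be their statistic.

At every time, one of $M_{i,+}$ and $M_{i,-}$ is at most one. Hence $1/P_i\le1+\max_\pm\sup_tM_{i,\pm}(t)$, and
$$1/\mathsf S\le1+2\Gamma'. \tag{11}$$

**Scales.** We use a standard way of adding weak-type bounds (compare [18]). Let $K=2^\ell$, with $\ell\ge0$ an integer. Partition $(0,\infty)$ into the core $[1/K,K]$ and the shells $(2^k,2^{k+1}]$ and $[2^{-k-1},2^{-k})$, for $k\ge\ell$. For each piece $U$, let $\Gamma_U$ be the statistic obtained by restricting all $2n$ mixing measures to $U$.

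Suppose that positive weights $\beta_U$ sum to one. If a sum of nonnegative terms indexed by $U$ is at least $x$, then some term is at least $\beta_Ux$. Therefore
$$\Gamma'\le\sum_U\Gamma_U/\beta_U. \tag{12}$$

By Assumption 2, a shell of index $k$ has mass at most $\kappa2^{-\gamma k}$. Divide the restricted measures by this number, and rescale $\theta$ so that the shell lies in $[1/2,2]$. Lemma 1 then gives
$$\Pr\{\Gamma_U\ge v\}\le C2^{-\gamma k}/v.$$

Let $c_k$ be proportional to $2^{-\gamma(k-\ell)/3}$, with $2\sum_{k\ge\ell}c_k=1$. For $\varepsilon\in(0,1/2]$, give the core weight $1-\varepsilon$, and give each shell of index $k$ weight $\varepsilon c_k$. The probability that some shell has $\Gamma_U\ge\varepsilon^2c_k^2\lambda$ is at most
$$\sum_{k\ge\ell}\frac{C2^{-\gamma k}}{\varepsilon^2c_k^2\lambda}\le\frac{CK^{-\gamma}}{\varepsilon^2\lambda}.$$
Outside this event, the shells contribute at most $\varepsilon\lambda$ to (12). Then $\Gamma'\ge\lambda$ forces $\Gamma_{\rm core}\ge(1-\varepsilon)^2\lambda$. Applying Lemma 1 to the core, we get
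$$\lambda\Pr\{\Gamma'\ge\lambda\}\le\tfrac12+C\big(\varepsilon+K^{23}\lambda^{-1/6}+K^{-\gamma}\varepsilon^{-2}\big).$$

For $\lambda\ge1$, take $K$ to be the largest power of two not exceeding $\lambda^{1/276}$, and take $\varepsilon=K^{-\gamma/3}/2$. The right side is then at most $\frac12+C\lambda^{-c}$, with $c=\min(1/12,\gamma/828)$.

For $q\le1/3$, apply this with $\lambda=(1/q-1)/2$. By (11), $\Pr\{\mathsf S\le q\}\le q+Cq^{1+c}$. Larger values of $q$ are covered by increasing $C$. ∎

## C Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** We use the reduction of [4, 5, 6]. Each $i\in\mathcal R_t$ belongs to a local BH rejection set of some size $k\le|\mathcal R_t|$. The value used by that agent was at least $P_i$, so $P_i\le\alpha|\mathcal R_t|/N$.

If $\mathcal R_t$ contains $V\ge1$ nulls, then $\mathsf S\le nP_{(V)}/V\le\pi_0\alpha|\mathcal R_t|/V$. Thus, on every outcome,
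$$\sup_t\mathrm{FDP}(\mathcal R_t)\le\min(1,\ \pi_0\alpha/\mathsf S). \tag{13}$$
With $a=\pi_0\alpha$, Theorem 1 bounds the expectation of the right side by
$$a+\int_a^1\Big(\frac ax+C\Big(\frac ax\Big)^{1+c}\Big)dx\le a\Big(\log\frac1a+1+\frac Cc\Big).$$
Under the global null, any rejection makes the FDP equal to one. By (13), this forces $\mathsf S\le\alpha$. ∎

**Proof of Proposition 1.** Take $n$ independent nulls, $m$ non-nulls, and the SPRT with parameter $\theta>0$. Fix an integer $T$. Non-null $j$ reads zero before time $T+j$, and then reads a value so large that its $p$-value drops from $1$ to at most $\alpha/N$.

Let $U$ be the smallest null $p$-value at time $T$, and let $k=\lceil NU/\alpha\rceil$. Stop at $\tau=T+\min(k-1,m)$. If $k\le m+1$, then BH rejects exactly $k-1$ non-nulls and at least one null at time $\tau$. The FDR is therefore at least $\mathbb E[k^{-1}\mathbf 1\{k\le m+1\}]$.

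Let $\theta\to0$ with $\theta^2T\to\infty$. The null $p$-values at time $T$ converge in law to independent uniforms, because the supremum of a standard Brownian motion with drift $-1/2$ is standard exponential. Next let $n\to\infty$, so that $NU$ converges to a standard exponential. Finally let $m\to\infty$. The lower bound tends to
$$\sum_{k\ge1}\frac{e^{-\alpha(k-1)}-e^{-\alpha k}}{k}=(e^\alpha-1)\log\frac1{1-e^{-\alpha}}>\alpha\log\frac1\alpha .$$
Since the inequality is strict, some finite instance has the claimed FDR. ∎

The same calculation gives the fixed-sample lower bound, as in [5, 9]. There one takes independent uniform nulls, sets $\min(k-1,m)$ non-null $p$-values to zero, and sets the rest to one.

## D Proof of Theorem 3

The two-sided Simes event at level $q<1$ is the one-sided Simes event for the $2n$ variables $(Z,-Z)$. So it suffices to treat one-sided tests. We use two known results.

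- **Wei's inequality** [9, Corollary 3.2]. For one-sided $p$-values of any centered Gaussian vector with unit variances, $\Pr\{\mathsf S\le q\}\le2eq$.
- **Gaussian isoperimetry** [19]. If $G$ is standard Gaussian and a closed set $\mathcal C$ has $\Pr\{G\in\mathcal C\}\ge1/2$, then $\Pr\{\mathrm{dist}(G,\mathcal C)>r\}\le e^{-r^2/2}$.

Write $Z_j=v_j\cdot G$ for unit vectors $v_j$. Let $\varphi=-\log\bar\Phi$ and $Y_j=\varphi(Z_j)$, so that each $Y_j$ is standard exponential. The function $\varphi$ is increasing and convex, and $z\le\varphi'(z)\le2z$ for $z\ge1$.

Put $\lambda=1/q$ and $\varepsilon=\lambda^{-1/6}$. We may assume $\lambda\ge(11e)^4$, since smaller values are covered by increasing $C$. In particular, $\varepsilon<1/8$.

We will twice use the following fact. If $y_{(1)}\ge\dots\ge y_{(m)}$ have mean $\bar y$, then
$$\max_k\,k\,e^{y_{(k)}}\ge(m!)^{1/m}e^{\bar y}\ge m\,e^{\bar y-1}. \tag{14}$$

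**Step 1: large exceedance sets are positively correlated on average.** For a nonempty set $H$, let $\zeta=\zeta_H=\min_{j\in H}Z_j$. Call $H$ *heavy* if $e^{\varphi(\zeta)}|H|/n\ge\sqrt\lambda$. This implies $\zeta\ge1$. Call $i$ *anchored* at $Z$ if it lies in a heavy set $H$ with
$$\frac1{|H|}\sum_{j\in H}\rho_{ij}\ge\frac{\log\lambda}{64\,\varphi'(\zeta)^2}. \tag{15}$$

By Wei's inequality, the closed set $\mathcal C=\{\Gamma\le11\}$ has Gaussian measure at least $1/2$. Hence the event
$$\mathcal E=\big\{\mathrm{dist}(G,\mathcal C)\le2\sqrt{\log\lambda}\big\}$$
fails with probability at most $\lambda^{-2}$.

We claim that on $\mathcal E$, every heavy set $H$ contains an anchored index. The argument uses convexity to force a large gradient, in the spirit of [20]. Choose $G'\in\mathcal C$ within distance $2\sqrt{\log\lambda}$ of $G$. Let $\bar y'$ be the mean of $\varphi(v_j\cdot G')$ over $H$, and let $\bar v$ be the mean of $v_j$ over $H$.

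By (14), $|H|e^{\bar y'-1}/n\le11$. Since $H$ is heavy, this gives $\bar y'\le\varphi(\zeta)-\frac14\log\lambda$. On the other hand, $\bar v\cdot G\ge\zeta$, so convexity gives
$$\bar y'\ge\varphi(\zeta)+\varphi'(\zeta)(\bar v\cdot G'-\zeta)\ge\varphi(\zeta)-2\varphi'(\zeta)\,|\bar v|\sqrt{\log\lambda}.$$
Thus $|\bar v|^2\ge\log\lambda/(64\varphi'(\zeta)^2)$. Since $|\bar v|^2$ is the average over $i\in H$ of the left side of (15), the claim follows.

In particular, on $\mathcal E$ the set $J$ of unanchored indices has no heavy subset, so $\|J\|<\sqrt\lambda$.

**Step 2: a random first crossing.** Let $A_y=(e^y/n)\sum_j\chi(Y_j-y)$. Draw a single independent threshold $\Lambda$ with distribution function $g$. Let $\hat y$ be the lowest level with $A_y\ge\Lambda$, and put $r_y(Z)=\Pr\{\hat y=y\mid Z\}$.

On $\mathcal E\cap\{\Gamma\ge\lambda\}$, the level $\hat y$ exists. By (1) and Step 1, the anchored indices then contribute at least $(1-2\varepsilon)\lambda-2\sqrt\lambda\ge(1-4\varepsilon)\lambda$ to $A_{\hat y}$. Therefore
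$$(1-4\varepsilon)\lambda\big(\Pr\{\Gamma\ge\lambda\}-\lambda^{-2}\big)\le\frac1n\sum_iQ_i, \tag{16}$$
where
$$Q_i=\sum_y\mathbb E\big[e^y\chi(Y_i-y)\,\mathbf 1\{i\text{ anchored at }Z\}\,r_y(Z)\big].$$

Fix $i$. The residual vector $\xi_j=Z_j-\rho_{ij}Z_i$ is independent of $Z_i$. Put $Z_j(z)=\xi_j+\rho_{ij}z$ and $Y_j(z)=\varphi(Z_j(z))$. Substituting $Y_i=y+u$ in the exponential density gives
$$Q_i=\int_{\mathbb R}e^{-u}\chi(u)\,\mathbb E\Big[\sum_{y>-u}\mathbf 1\{i\text{ anchored at }Z(z_y)\}\,r_y(Z(z_y))\Big]du, \tag{17}$$
where $z_y=\varphi^{-1}(y+u)$ increases with $y$. Note that $\int e^{-u}\chi(u)\,du=1+\varepsilon$.

Fix $\xi$ and $u$. Let $y_1$ be the lowest level at which $i$ is anchored at $Z(z_y)$; if there is none, the sum in (17) is zero. Write $z_*=z_{y_1}$.

**Step 3: only a bounded range of $z/z_*$ contributes.** Let $H$ and $\zeta$ witness (15) at $Z(z_*)$, so that $1\le\zeta\le z_*$. Put $h=64\varphi'(\zeta)\le128z_*$. By convexity and (15), the numbers $a_j=\varphi(\zeta+\rho_{ij}h)$, $j\in H$, have mean at least $\varphi(\zeta)+\log\lambda$. By (14), there is a $k$ whose $k$th largest value satisfies
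$$k\,e^{a_{(k)}}\ge|H|\,e^{\varphi(\zeta)}\lambda/e\ge\lambda n .$$

Since $k\le|H|$, we have $a_{(k)}>\varphi(\zeta)$. So the indices of the $k$ largest values all have $\rho_{ij}>0$. They therefore satisfy $Y_j(z)\ge a_{(k)}$ for every $z\ge129z_*$. For such $z$, the level $y=\log(\lambda n/k)$ has $A_y(Z(z))\ge\lambda$. This level is at most $a_{(k)}\le\varphi(129z_*)$.

It follows that $r_y(Z(z_y))>0$ requires either $z_y<129z_*$ or $y\le\varphi(129z_*)$. Since $\varphi'\ge1$ on $[1,\infty)$, in both cases
$$z_y\le(129+u_+)\,z_*,\qquad u_+=\max(u,0). \tag{18}$$

**Step 4: the error within that range.** Let $\Gamma^-=\|\{j:\rho_{ij}<0\}\|$, computed from the scores $Y_j(0)$. The event $\{Z_i\le0\}$ is independent of $\xi$, and on it $\Gamma\ge\Gamma^-$. Wei's inequality thus gives $\Pr\{\Gamma^-\ge v\}\le4e/v$, and hence $\mathbb E\sqrt{\Gamma^-}\le C$.

For $z>0$ and $\rho_{ij}<0$, convexity gives $-zY_j'(z)\le Y_j(0)-Y_j(z)$. By (1), the indices for which this difference exceeds $x$ contribute at most $2e^{-x}\Gamma^-$ to $A_y(Z(z))$. They also contribute at most $\lambda$, unless $g(A_y)$ is locally constant. All scores with $\rho_{ij}\ge0$ are nondecreasing in $z$.

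Write each difference as $\int_0^\infty\mathbf 1\{Y_j(0)-Y_j(z)>x\}\,dx$. For every level $y$ and almost every $z>0$, we obtain
$$-z\frac d{dz}\,g\big(A_y(Z(z))\big)\le\frac p{\varepsilon\lambda}\int_0^\infty\min\{\lambda,\,2e^{-x}\Gamma^-\}\,dx\le\frac C{\varepsilon^2}\sqrt{\frac{\Gamma^-}\lambda}.$$
The same bound holds for
$$F_y(z):=\sum_{y'\le y}r_{y'}(Z(z))=\max_{y'\le y}\,g\big(A_{y'}(Z(z))\big).$$

Apply (2) from $y_1$ to the highest level that satisfies (18). The sum inside the expectation in (17) is at most
$$1+C\varepsilon^{-2}\sqrt{\Gamma^-/\lambda}\ \log(129+u_+).$$
Taking the expectation and integrating over $u$ gives
$$Q_i\le1+\varepsilon+C\varepsilon^{-2}\lambda^{-1/2}\le1+C\varepsilon.$$
By (16),
$$\Pr\{\mathsf S\le q\}=\Pr\{\Gamma\ge\lambda\}\le\frac{1+C\varepsilon}{(1-4\varepsilon)\lambda}+\frac1{\lambda^2}\le q+Cq^{7/6}.$$
The FDR bound follows from (13) and the integration in Appendix C, with $c=1/6$. ∎
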